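# A short proof of the Donsker theorems for maximum likelihood estimators over Sobolev balls

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\hat p_n$ be the maximum likelihood estimator, based on $n$ independent observations, over the probability densities that are bounded below by $\zeta\ge 0$ and have norm at most $D$ in the $L^2$-Sobolev space of order $t>1/2$. The sample space is a finite union of separated bounded intervals, and the true density satisfies both constraints strictly. Nickl (2007) proved, for $\zeta>0$, that the measure $\hat{\mathbb P}_n$ with density $\hat p_n$ is asymptotically equivalent to the empirical measure $\mathbb P_n$, uniformly over Sobolev balls of any order $s>1/2$ and over classes satisfying an approximation condition. We derive these theorems from one deterministic inequality and one variance computation. The proof needs no entropy bound, no preliminary consistency or rate result, and no expansion of the score. It also shows that the expected supremum of $|\hat{\mathbb P}_nf-\mathbb P_nf|$ over a Sobolev ball of order $s>1/2$ is $O(n^{-(t+\min(s,t))/(2t+1)})$, which removes an arbitrarily small power of $n$ from the original rate.

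**Keywords** Nonparametric maximum likelihood estimator · Uniform central limit theorem · Plug-in property · Sobolev space

**Mathematics Subject Classification** Primary: 60F05 · 62G07

## 1 Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a law $\mathbb P$ with density $p_0$, and let $\mathbb P_n$ be its empirical measure. Maximizing $\mathbb P_n\log p$ over a set of smooth densities gives the maximum likelihood estimator (MLE) $\hat p_n$ and an associated probability measure $\hat{\mathbb P}_n$. If $\hat{\mathbb P}_n-\mathbb P_n$ is of smaller order than $n^{-1/2}$ uniformly over a Donsker class, then the MLE inherits the uniform central limit theorem from $\mathbb P_n$. Kiefer and Wolfowitz [6] obtained a result of this type for monotone densities, and Wong and Severini [15] treated individual smooth functionals. Nickl [9] proved uniform results for the MLE over a Sobolev ball of order $t>1/2$, assuming that $p_0$ satisfies the constraints of the model strictly.

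The proof in [9] follows the parametric pattern. It first establishes consistency and, through bracketing entropy, a rate of convergence. It then shows that the score at $\hat p_n$ is small. Finally it expands the score about $p_0$ and controls the remainder by Donsker properties of classes of products and quotients. This scheme also underlies the extension by Gach and Pötscher [3], the textbook account of Giné and Nickl [5, Sect. 7.2], and Söhl's treatment [11] of the Grenander estimator.

We replace these steps by a single use of the first-order condition. The resulting inequality (Lemma 1) bounds $\hat{\mathbb P}_n-\mathbb P_n$ and the $L^2$-error of $\hat p_n$ at the same time. Its right-hand side is estimated by the Cauchy–Schwarz inequality (Lemma 2).

In Sect. 2 we state Theorems 1–3 and Proposition 1. Each contains the result of [9] with the same number, under the same or weaker hypotheses. Section 2.1 explains the simplification and the origin of its ingredients. Section 3 records a consequence for rates in negative Sobolev norms. The proofs are in Sect. 4, and they use no result from [9].

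### 1.1 Notation and definitions

Throughout, $\Omega\subset\mathbb R$ is a non-empty finite union of bounded open intervals at positive distance from one another. These are the bounded $C^\infty$-domains of [9]. We write $\mu f=\int f\,d\mu$. Integrals of functions without an indicated measure are Lebesgue integrals over $\Omega$.

For $s\ge0$, let $W^s$ be the real $L^2$-Sobolev space on $\Omega$, defined by weak derivatives for integer $s$ and by interpolation otherwise [8, Chap. 1]. Its norm is $\|\cdot\|_s$, and $\|\cdot\|_0$ is the $L^2$-norm. Up to an equivalent norm, $W^s$ is a separable Hilbert space; for $s>0$ it does not matter which equivalent norm is fixed. For $s>1/2$ we identify elements of $W^s$ with their continuous representatives. Put
$$\mathcal U_{s,B}=\{f\in W^s:\|f\|_s\le B\},\qquad \|\mu\|_{-s}=\sup_{f\in\mathcal U_{s,1}}|\mu f|,$$
where $\mu$ is a finite signed measure, assumed to have an $L^2$-density if $s\le1/2$.

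Let $F$ be the unitary Fourier transform on $\mathbb R$ and let $\langle u\rangle=(1+u^2)^{1/2}$. The space $H^s$ consists of the real $g\in L^2(\mathbb R)$ for which $|g|_s=\|\langle u\rangle^sFg\|_{L^2(\mathbb R)}$ is finite.

The $X_i$ are the coordinates of the infinite product space, and $\mathbb P^*$ denotes outer probability. We write $\nu_n=\sqrt n(\mathbb P_n-\mathbb P)$. The space $\ell^\infty(\mathcal F)$ of bounded functions on $\mathcal F$ has the supremum norm $\|\cdot\|_{\infty,\mathcal F}$, and $\rightsquigarrow$ is convergence in law as in [14]. A class $\mathcal F$ is *$\mathbb P$-Donsker* if $\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$, where $\mathbb G$ is a tight centred Gaussian process with covariance $\mathbb P(fg)-\mathbb Pf\,\mathbb Pg$.

We use two general facts. First, tightness of $\mathbb G$ implies that $\mathcal F$ is totally bounded for the semimetric $\operatorname{Var}_{\mathbb P}(f-g)^{1/2}$, and that almost all paths of $\mathbb G$ are bounded and uniformly continuous for it [14, Example 1.5.10]. Second, convergence in law is unaffected by adding terms whose norm is $o_{\mathbb P^*}(1)$ [14, Lemma 1.10.2].

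## 2 Limit theorems for the MLE in $\ell^\infty(\mathcal F)$

Given $t>1/2$, $\zeta\ge0$ and $0<D<\infty$, the model is
$$\mathcal P=\Big\{p\in W^t:\ \int p=1,\quad \inf_\Omega p\ge\zeta,\quad \|p\|_t\le D\Big\}.$$

**Condition 1** *The observations are i.i.d. with density $p_0\in\mathcal P$, and*
$$\gamma:=\min\big(\inf\nolimits_\Omega p_0-\zeta,\ D-\|p_0\|_t\big)>0 .$$

For $\zeta>0$ this is the assumption of [9]. The case $\zeta=0$ was added in [3] and needs no separate treatment here. The letter $C$ denotes finite constants that may change from line to line. They depend only on $\Omega,t,\zeta,D,\gamma$ and the Sobolev orders involved.

The set $\mathcal P$ is closed, bounded and convex in $W^t$, hence weakly compact. Point evaluations are continuous on $W^t$, so $p\mapsto\mathbb P_n\log p$ is weakly upper semicontinuous and attains its maximum on $\mathcal P$. As in [9], $\hat p_n$ is any maximizer that is measurable as a map into $(\mathcal P,\|\cdot\|_\infty)$. [Measurability only serves to avoid outer expectations. The suprema over Sobolev balls below are then measurable, by separability.] Let $\hat{\mathbb P}_n$ have density $\hat p_n$, and set $\hat\nu_n=\sqrt n(\hat{\mathbb P}_n-\mathbb P)$.

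**Theorem 1** *Under Condition 1, for all $n\ge1$,*
$$\mathbb E\|\hat{\mathbb P}_n-\mathbb P_n\|_{-t}+\mathbb E\|\hat p_n-p_0\|_0^2\le Cn^{-2t/(2t+1)}. \tag{1}$$
*Consequently, for every $0<B<\infty$,*
$$\|\hat\nu_n-\nu_n\|_{\infty,\mathcal U_{t,B}}=O_{\mathbb P}\big(n^{-(t-1/2)/(2t+1)}\big), \tag{2}$$
*and $\hat\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal U_{t,B})$.*

The rate in [9] is $o_{\mathbb P}(n^{-(t-k)/(2t+1)})$ for every $k>1/2$, which follows from (2). Other index classes are reached by approximation.

**Condition 2** *The class $\mathcal F$ is a non-empty set of integrable Borel functions on $\Omega$. For $f\in\mathcal F$ there are functions $u_n(f)\in W^t$ such that*
$$a_n=\sup_{f\in\mathcal F}\Big|\int(\hat p_n-p_0)(f-u_n(f))\Big|,\qquad c_n=\sup_{f\in\mathcal F}\big|(\mathbb P_n-\mathbb P)(f-u_n(f))\big|$$
*are both $o_{\mathbb P^*}(n^{-1/2})$, and*
$$b_n=\sup_{f\in\mathcal F}\|u_n(f)\|_t=o\big(n^{(t-1/2)/(2t+1)}\big).$$

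This is slightly weaker than Condition 2 of [9], which requires $b_n=O(n^{(t-k^*)/(2t+1)})$ for some $k^*>1/2$.

**Theorem 2** *Under Conditions 1 and 2,*
$$\|\hat\nu_n-\nu_n\|_{\infty,\mathcal F}\le\sqrt n\,(a_n+c_n)+b_n\,O_{\mathbb P}\big(n^{-(t-1/2)/(2t+1)}\big)=o_{\mathbb P^*}(1). \tag{3}$$
*If $\mathcal F$ is also $\mathbb P$-Donsker, then $\hat\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$.*

**Proposition 1** *Assume Condition 1, and let $s>1/2$ and $0<B<\infty$. Then $\mathcal U_{s,B}$, and hence each of its non-empty subsets, satisfies Condition 2. For $s\ge t$ one can take $a_n=c_n=0$ and $b_n\le CB$. For $s<t$ one can achieve*
$$b_n\le CBn^{(t-s)/(2t+1)},\qquad \mathbb E(a_n+c_n)\le CBn^{-(t+s)/(2t+1)}.$$

The outcome for Sobolev balls is the following.

**Theorem 3** *Assume Condition 1, and let $s>1/2$ and $0<B<\infty$. Then, for all $n\ge1$,*
$$\mathbb E\|\hat\nu_n-\nu_n\|_{\infty,\mathcal U_{s,B}}\le CB\,n^{-(\min(s,t)-1/2)/(2t+1)}. \tag{4}$$
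*Moreover, $\hat\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal U_{s,B})$.*

By Markov's inequality, (4) implies the rate $o_{\mathbb P}(n^{-(\min(s,t)-k)/(2t+1)})$ for every $k>1/2$ stated in [9].

### 2.1 Discussion

Like [9], which refers to [15] for a related device, we compare $\hat p_n$ with competitors $p_0+\eta v$. These lie in the model because $p_0$ satisfies the constraints strictly. We use the comparison in the one-sided form given in [11, Lemma 1]. The argument then departs from the earlier ones in three respects.

First, [9] and [11] take $v=(f-\mathbb Pf)p_0$. The score at $\hat p_n$ in this direction only approximates $(\mathbb P_n-\hat{\mathbb P}_n)f$, and a second-order expansion is needed to control the error. We take $v=(f-\hat{\mathbb P}_nf)\hat p_n$, for which the score *equals* $(\mathbb P_n-\hat{\mathbb P}_n)f$. Perturbing an MLE multiplicatively is a classical idea; see van der Laan [13] for the identities it gives in convex models. Here the perturbation of $\hat p_n$ may leave the model, so we attach the same direction to $p_0$ instead.

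Second, the resulting upper bound contains a negative multiple of $\|\hat p_n-p_0\|_0^2$. We keep this term, so the known $L^2$-rate becomes a conclusion of the argument and is not needed as an input. This is related to the basic inequalities for convex models in van de Geer [12, Chap. 4].

Third, the only stochastic term left is $\mathbb P_n-\mathbb P$ applied to a quadratic polynomial in $\hat p_n-p_0$, times the fixed weight $1/p_0$. A variance computation handles it. Estimates of this kind are familiar in penalized estimation: see Silverman [10] and, for the bandwidth-dependent norm of Lemma 2, Eggermont and LaRiccia [2].

The remaining steps are not new. The passage from Theorem 1 to Theorems 2 and 3, including the frequency cut-off, is that of [9]. The Hilbert space proof of the Donsker property of Sobolev balls goes back to Giné [4].

## 3 An implication for negative Sobolev norms

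**Corollary 1** *Under Condition 1, for all $n\ge1$,*
$$\mathbb E\|\hat{\mathbb P}_n-\mathbb P\|_{-s}\le C\begin{cases}n^{-(t+s)/(2t+1)}&\text{if }0\le s<1/2,\\ \sqrt{\log(n+1)/n}&\text{if }s=1/2,\\ n^{-1/2}&\text{if }s>1/2.\end{cases}$$

For $0<s\le1/2$, Corollary 3 of [9] gives the rate $n^{-(t+s)/(2t+1)+\delta}$ in probability, for arbitrary $\delta>0$. Thus the factor $n^\delta$ can be dropped when $s<1/2$, and replaced by $\sqrt{\log n}$ when $s=1/2$.

## 4 Proofs and preliminary results

We need the following textbook properties of Sobolev spaces.

**Proposition 2** *Fix a positive integer $m$.*

1. *There is a linear map $T:L^2(\Omega)\to L^2(\mathbb R)$ with $(Tf)|_\Omega=f$ such that, for $0\le s\le m$, $f\in W^s$ and $g\in H^s$,*
$$|Tf|_s\le C\|f\|_s,\qquad \|g|_\Omega\|_s\le C|g|_s .$$
2. *If $1/2<s\le m$ and $f,g\in W^s$, then $FTf$ is integrable,*
$$f(x)=(2\pi)^{-1/2}\int_{\mathbb R}e^{iux}FTf(u)\,du\qquad(x\in\Omega), \tag{5}$$
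*and $\|f\|_\infty\le C\|f\|_s$ and $\|fg\|_s\le C\|f\|_s\|g\|_s$.*

*Proof* Part 1 is the usual extension by reflection [1, Theorem 5.22] for the orders $0$ and $m$. The other orders follow by interpolation [8, Chap. 1, Sects. 5–9].

For Part 2, the Cauchy–Schwarz inequality gives $\|Fg\|_{L^1}\le C|g|_s$ for $g\in H^s$, because $2s>1$. This yields (5) and the bound on $\|f\|_\infty$. Next, $\langle u\rangle^s\le2^s(\langle u-v\rangle^s+\langle v\rangle^s)$, so Young's convolution inequality gives
$$|g_1g_2|_s\le C\big(|g_1|_s\|Fg_2\|_{L^1}+\|Fg_1\|_{L^1}|g_2|_s\big)\le C|g_1|_s|g_2|_s .$$
Apply this to $Tf$ and $Tg$, and restrict to $\Omega$. □

We take $m$ larger than the orders under consideration. Condition 1 is assumed from now on, and we write
$$K=\sup_{p\in\mathcal P}\|p\|_\infty<\infty,\qquad h=\hat p_n-p_0,\qquad R=\|\hat{\mathbb P}_n-\mathbb P_n\|_{-t}.$$

### 4.1 A deterministic inequality for the MLE

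**Lemma 1** *Let $g=h-h^2/K$. There is $\eta>0$, depending only on $\Omega,t,D$ and $\gamma$, such that for every sample*
$$\eta R+K^{-1}\|h\|_0^2\le(\mathbb P_n-\mathbb P)(g/p_0). \tag{6}$$

*Proof* Since $\mathbb P_n\log\hat p_n\ge\mathbb P_n\log p_0>-\infty$, the function $\hat p_n$ is positive at the observations. Let $q\in\mathcal P$. By convexity of $\mathcal P$, the function $\varepsilon\mapsto\mathbb P_n\log(\hat p_n+\varepsilon(q-\hat p_n))$ on $[0,1]$ is maximal at $0$. Its right derivative there is nonpositive, that is,
$$\mathbb P_n(q/\hat p_n)\le1. \tag{7}$$

Let $\|f\|_t\le1$ and put $v=(f-\hat{\mathbb P}_nf)\hat p_n$. Then $\int v=0$. We have $|\hat{\mathbb P}_nf|\le\|f\|_\infty$ and $\|\hat p_n\|_t\le D$, and constants belong to $W^t$. Proposition 2 therefore bounds both $\|v\|_t$ and $\|v\|_\infty$ by a constant $A$ depending only on $\Omega,t,D$. With $\eta=\gamma/A$, Condition 1 gives $q=p_0+\eta v\in\mathcal P$. For this $q$, inequality (7) reads
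$$\eta(\mathbb P_n-\hat{\mathbb P}_n)f\le1-\mathbb P_n(p_0/\hat p_n)=\mathbb P_n(h/\hat p_n).$$
Taking the supremum over $f$ gives $\eta R\le\mathbb P_n(h/\hat p_n)$. At each observation,
$$\frac h{\hat p_n}=\frac1{p_0}\Big(h-\frac{h^2}{\hat p_n}\Big)\le\frac g{p_0},$$
so $\eta R\le\mathbb P_n(g/p_0)$. Finally, $\int h=0$ implies $\mathbb P(g/p_0)=\int g=-K^{-1}\|h\|_0^2$. Subtracting this gives (6). □

### 4.2 Two facts about the empirical measure

**Lemma 2** *Let $s>1/2$ and $N\ge1$, and let $w$ be a bounded Borel function on $\Omega$. There is a random variable $Z\ge0$ with $\mathbb EZ^2\le C\|w\|_\infty^2N/n$ such that, for every sample and every $f\in W^s$,*
$$|(\mathbb P_n-\mathbb P)(wf)|\le Z\big(\|f\|_0+N^{-s}\|f\|_s\big).$$

*Proof* Put $\varphi(u)=(\mathbb P_n-\mathbb P)(we^{iu\,\cdot})$. By independence, $\mathbb E|\varphi(u)|^2\le\|w\|_\infty^2/n$. By (5), Fubini's theorem and the Cauchy–Schwarz inequality,
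$$|(\mathbb P_n-\mathbb P)(wf)|\le\int_{\mathbb R}|\varphi|\,|FTf|\,du\le Y\big(|Tf|_0^2+N^{-2s}|Tf|_s^2\big)^{1/2},$$
where
$$Y^2=\int_{\mathbb R}\frac{|\varphi(u)|^2}{1+|u/N|^{2s}}\,du,\qquad \mathbb EY^2\le\frac{\|w\|_\infty^2N}{n}\int_{\mathbb R}\frac{dv}{1+|v|^{2s}} .$$
The last integral is finite. By Part 1 of Proposition 2 we may take $Z=CY$. □

**Lemma 3** *For $s>1/2$ and $0<B<\infty$, the ball $\mathcal U_{s,B}$ is $\mathbb P$-Donsker.*

*Proof* The Hilbert space central limit theorem states that normalized sums of i.i.d. centred, square-integrable random vectors in a separable Hilbert space converge in law to a tight centred Gaussian vector with the same covariance [7, Theorem 10.5]. By Proposition 2, the map $x\mapsto\delta_x$ into the dual space $(W^s)'$ is bounded and weakly continuous, hence Borel measurable. So the theorem applies to the vectors $\delta_{X_i}-\mathbb P$, and $\nu_n$ converges in law in $(W^s)'$. Restriction to $\mathcal U_{s,B}$ is a continuous linear map from $(W^s)'$ to $\ell^\infty(\mathcal U_{s,B})$, which gives the claim. □

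### 4.3 Proofs for Sect. 2

From here on $N=n^{1/(2t+1)}$, so that $N/n=N^{-2t}$.

*Proof of Theorem 1* Let $g$ be as in Lemma 1. Since $|h|\le K$ and $\|h\|_t\le2D$, we have $\|g\|_0\le2\|h\|_0$ and, by Proposition 2, $\|g\|_t\le C$. Apply Lemma 2 with $s=t$ and $w=1/p_0\le1/\gamma$ to the right-hand side of (6). This gives
$$\eta R+\frac{\|h\|_0^2}{K}\le Z\big(2\|h\|_0+CN^{-t}\big)\le\frac{\|h\|_0^2}{2K}+2KZ^2+CZN^{-t},$$
with $\mathbb EZ^2\le CN^{-2t}$. Move the first term on the right to the left and take expectations to obtain (1).

Since $\|\hat\nu_n-\nu_n\|_{\infty,\mathcal U_{t,B}}=B\sqrt n\,R$, Markov's inequality gives (2). Convergence in law follows from (2) and Lemma 3. □

*Proof of Theorem 2* For $f\in\mathcal F$ and $u=u_n(f)$,
$$(\hat{\mathbb P}_n-\mathbb P_n)f=(\hat{\mathbb P}_n-\mathbb P_n)u+\int h(f-u)-(\mathbb P_n-\mathbb P)(f-u).$$
Hence
$$\|\hat\nu_n-\nu_n\|_{\infty,\mathcal F}\le\sqrt n\,(b_nR+a_n+c_n), \tag{8}$$
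and (3) follows from (1) and Condition 2.

If $\mathcal F$ is $\mathbb P$-Donsker, its elements have uniformly bounded variances. Since $|\hat\nu_nf|\le\sqrt n\,K\gamma^{-1}\,\mathbb P|f-\mathbb Pf|$, the process $\hat\nu_n$ takes values in $\ell^\infty(\mathcal F)$. By (3) it has the same limit in law as $\nu_n$. □

*Proof of Proposition 1* By homogeneity, let $B=1$. If $s\ge t$, take $u_n(f)=f$. Otherwise let $u_n(f)$ be the restriction to $\Omega$ of the real function $F^{-1}(\mathbf 1_{[-N,N]}FTf)$. We have $\langle u\rangle\le2N$ for $|u|\le N$ and $\langle u\rangle\ge N$ for $|u|>N$. So Part 1 of Proposition 2 gives, for $0\le s<t$ and $\|f\|_s\le1$,
$$\|u_n(f)\|_t\le CN^{t-s},\qquad\|f-u_n(f)\|_0\le CN^{-s},\qquad\|f-u_n(f)\|_s\le C. \tag{9}$$
The first inequality is the bound on $b_n$. The second gives $a_n\le CN^{-s}\|h\|_0$. The second and third, with Lemma 2 for $w=1$, give $c_n\le CN^{-s}Z'$, where $\mathbb EZ'^2\le CN^{-2t}$. By (1), therefore, $\mathbb E(a_n+c_n)\le CN^{-t-s}$. Condition 2 holds because $s>1/2$ and $n^{-1/2}=N^{-t-1/2}$. □

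*Proof of Theorem 3* Take expectations in (8) and insert (1) and Proposition 1. The result is the bound $CB\sqrt n\,N^{-t-\min(s,t)}=CBN^{1/2-\min(s,t)}$, which is (4). Convergence in law follows from (4) and Lemma 3. □

### 4.4 Proof for Sect. 3

*Proof of Corollary 1* For $s>1/2$, combine (4) with Lemma 2, the latter applied with $w=1$ and with $1$ in place of $N$.

Let $0\le s\le1/2$ and $\|f\|_s\le1$, and define $u_n(f)$ as in (9). Then
$$(\hat{\mathbb P}_n-\mathbb P)f=(\hat{\mathbb P}_n-\mathbb P_n)u_n(f)+\int h(f-u_n(f))+(\mathbb P_n-\mathbb P)u_n(f).$$
By (9), the first two terms are bounded in absolute value by $C(N^{t-s}R+N^{-s}\|h\|_0)$. By (1), this has expectation at most $CN^{-t-s}$.

With $\varphi(u)=(\mathbb P_n-\mathbb P)e^{iu\,\cdot}$, the Cauchy–Schwarz inequality bounds the third term, uniformly in $f$, by
$$C\Big(\int_{-N}^N|\varphi(u)|^2\langle u\rangle^{-2s}\,du\Big)^{1/2}.$$
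Since $\mathbb E|\varphi(u)|^2\le1/n$, the expectation of this quantity is at most $Cn^{-1/2}N^{1/2-s}=CN^{-t-s}$ if $s<1/2$, and at most $C\sqrt{\log(N+1)/n}$ if $s=1/2$. □

## References

1. Adams, R.A., Fournier, J.J.F.: Sobolev Spaces, 2nd edn. Academic, New York (2003)
2. Eggermont, P.P.B., LaRiccia, V.N.: Uniform error bounds for smoothing splines. In: High Dimensional Probability, IMS Lecture Notes Monogr. Ser. **51**, 220–237 (2006)
3. Gach, F., Pötscher, B.M.: Nonparametric maximum likelihood density estimation and simulation-based minimum distance estimators. Math. Methods Stat. **20**, 288–326 (2011)
4. Giné, E.: Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. Ann. Stat. **3**, 1243–1266 (1975)
5. Giné, E., Nickl, R.: Mathematical Foundations of Infinite-Dimensional Statistical Models. Cambridge University Press, Cambridge (2016)
6. Kiefer, J., Wolfowitz, J.: Asymptotically minimax estimation of concave and convex distribution functions. Z. Wahrscheinlichkeitstheorie verw. Gebiete **34**, 73–85 (1976)
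7. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
8. Lions, J.L., Magenes, E.: Non-Homogeneous Boundary Value Problems and Applications I. Springer, Berlin (1972)
9. Nickl, R.: Donsker-type theorems for nonparametric maximum likelihood estimators. Probab. Theory Relat. Fields **138**, 411–449 (2007)
10. Silverman, B.W.: On the estimation of a probability density function by the maximum penalized likelihood method. Ann. Stat. **10**, 795–810 (1982)
11. Söhl, J.: Uniform central limit theorems for the Grenander estimator. Electron. J. Stat. **9**, 1404–1423 (2015)
12. van de Geer, S.: Empirical Processes in M-Estimation. Cambridge University Press, Cambridge (2000)
13. van der Laan, M.J.: An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. Bernoulli **1**, 335–341 (1995)
14. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
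15. Wong, W.H., Severini, T.A.: On maximum likelihood estimation in infinite dimensional parameter spaces. Ann. Stat. **19**, 603–632 (1991)
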